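# Stability and failure of barrier strategies in the optimal dividends problem with a terminal value under small perturbations of a completely monotone jump density

Claude

*Autonomous unpublished manuscript*

## Abstract

In de Finetti's dividend problem with a terminal value, either a barrier strategy or immediate liquidation is optimal when the spectrally negative Lévy risk process has a completely monotone Lévy density. We study what remains of this theorem of Loeffen when the density is multiplied by a continuous function uniformly close to 1. Suppose that there is no Gaussian part and that the density is of order $x^{-1-\alpha}$ at the origin. For $0\le\alpha<3/2$ we construct arbitrarily small perturbations with the following property: for every drift, discount rate and terminal value, no strategy with finitely many bands is optimal unless immediate liquidation is. Such perturbations are generic in the sense of Baire. The exponent $3/2$ cannot be raised: for $\alpha>3/2$ and fixed parameters, a barrier strategy remains optimal under all sufficiently small perturbations. Infinite activity is also necessary: in every Cramér–Lundberg model, finitely many bands suffice for almost every terminal value at which liquidation is not optimal.

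*Keywords:* Lévy process; dividend problem; band strategy; scale function; complete monotonicity; Baire category

2020 Mathematics Subject Classification: Primary 60G51; Secondary 93E20, 91G05

## 1. Introduction

This paper concerns the optimal dividends problem with a terminal value, in the setting of Loeffen [11]. The risk process $X$ is a spectrally negative Lévy process whose paths are not monotone. It has triplet $(\gamma,\sigma,\nu)$, with $\nu$ carried by $(0,\infty)$, and Laplace exponent
$$
\psi(\theta)=\gamma\theta+\tfrac12\sigma^2\theta^2+\int_{(0,\infty)}\big(e^{-\theta x}-1+\theta x\mathbf 1_{\{x<1\}}\big)\nu(dx).
$$
We write $\bar\nu(x)=\nu(x,\infty)$ and $c=\gamma+\int_{(0,1)}x\,\nu(dx)\le\infty$. When $\sigma=0$, necessarily $c>0$. If also $\nu(0,\infty)<\infty$, then $X$ is a Cramér–Lundberg process with premium rate $c$.

A strategy $\pi$ is a nondecreasing, left-continuous, adapted process $L^\pi$ with $L^\pi_0=0$, whose lump sums never exceed the current surplus $U^\pi=X-L^\pi$. Let $\sigma^\pi=\inf\{t>0:U^\pi_t<0\}$. For a discount rate $q>0$ and a terminal value $S\in\mathbb R$, put
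$$
v_\pi(x)=\mathrm E_x\Big(\int_0^{\sigma^\pi}e^{-qt}\,dL^\pi_t+Se^{-q\sigma^\pi}\Big),\qquad v_*(x)=\sup_\pi v_\pi(x).
$$
We call $\pi$ optimal if $v_\pi=v_*$ on $[0,\infty)$.

Three kinds of strategy will appear.

- The *barrier strategy* at $a\ge0$ pays out everything above $a$. Its value is denoted by $v_a$.
- The *take-the-money-and-run strategy* liquidates the company at once and has value $v_{\rm run}(x)=x^++S$. It is optimal if and only if $S\ge c/q$ (see Section 3), so we shall assume that $S<c/q$.
- A *finite band strategy* is given by levels $0=b_1\le a_1<b_2<a_2<\dots<b_n<a_n<b_{n+1}=\infty$. It follows the barrier strategy at $a_i$ while the surplus lies in $[b_i,b_{i+1})$. In particular, its value equals $v_{a_1}$ on $[0,b_2)$.

Fix a Lévy measure $\nu_0(dx)=f(x)\,dx$ with $f\not\equiv0$ completely monotone. For $0\le\beta<1$, let $\mathcal U_\beta$ be the open unit ball in the completion of $C_c^\infty(0,\infty)$ under the norm
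$$
\|\eta\|_\beta=\sup_x|\eta(x)|+\sup_{x\ne y}\frac{|\eta(x)-\eta(y)|}{|x-y|^\beta}.
$$
For $\beta=0$ this norm is equivalent to the supremum norm. For $\eta\in\mathcal U_\beta$ we consider the Lévy measure
$$
\nu_\eta(dx)=(1+\eta(x))f(x)\,dx .
$$
A subscript $0$ or $\eta$ on a Laplace exponent or scale function indicates the Lévy measure in use. Our main result is the following family of examples.

**Theorem 1.** *Let $\sigma=0$ and $0\le\beta<1$. Suppose that either*

(a) *$\int_0^1xf(x)\,dx<\infty$ and $\limsup_{x\downarrow0}x^\beta\bar\nu_0(x)=\infty$, or*

(b) *$\int_0^1xf(x)\,dx=\infty$ and $\liminf_{\theta\to\infty}\theta^{-(3-\beta)/2}\psi_0(\theta)=0$.*

*Then every $\eta$ in a dense $G_\delta$ subset of $\mathcal U_\beta$ has the following property. For every triplet $(\gamma,0,\nu_\eta)$ with $c>0$, every $q>0$ and every $S<c/q$, there are no $a\ge0$ and $\delta>0$ such that $v_a=v_*$ on $[0,a+\delta)$. In particular, no finite band strategy is optimal.*

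Condition (b) does not depend on $\gamma$. For $\beta=0$, the hypothesis says that $\nu_0$ has infinite mass and $\liminf_{\theta\to\infty}\theta^{-3/2}\psi_0(\theta)=0$. The next two theorems show that the exponent cannot be raised and that infinite mass cannot be dispensed with.

**Theorem 2.** *Fix a triplet $(\gamma,\sigma,\nu_0)$, $q>0$, $S<c/q$ and $0\le\beta<1$. Suppose that $\int_0^1x^{2-\beta}f(x)\,dx<\infty$ and that $\liminf_{\theta\to\infty}\theta^{-\alpha}\psi_0(\theta)>0$ for some $\alpha>(3-\beta)/2$. Then there is an $\varepsilon>0$ such that a barrier strategy is optimal for $(\gamma,\sigma,\nu_\eta)$ whenever $\eta\in\mathcal U_\beta$ and $\|\eta\|_\beta<\varepsilon$.*

**Theorem 3.** *Let $X$ be a Cramér–Lundberg process with an arbitrary claim distribution, and let $q>0$. Then a finite band strategy is optimal for Lebesgue-almost every $S<c/q$.*

Theorem 2 applies with $\beta=0$ whenever $\sigma>0$. If $\sigma=0$ and $f(x)\asymp x^{-1-\alpha}$ as $x\downarrow0$, the results read as follows.

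| Index | Theorem 1 applies for | Conclusion of Theorem 2 holds for |
|---|---|---|
| $0\le\alpha\le1$ | $\beta=0$, and $\beta<\alpha$ | – |
| $1<\alpha\le3/2$ | $\beta<3-2\alpha$ | $\beta>3-2\alpha$ |
| $3/2<\alpha<2$ | – | all $\beta$ |

For the last column, apply Theorem 2 with some $\beta<2-\alpha$ and use $\|\eta\|_{\beta}\le3\|\eta\|_{\beta'}$ for $\beta\le\beta'$. The first row includes gamma and inverse Gaussian claim processes. We do not treat the borderline $\beta=3-2\alpha$.

For $S=0$, Loeffen [10], building on Avram et al. [2], proved that a barrier strategy is optimal when the Lévy density is completely monotone. All terminal values were covered in [11]. The hypothesis was weakened to a log-convex density by Kyprianou et al. [9] (for $S=0$) and to a log-convex tail by Loeffen and Renaud [12]. Without such a hypothesis one needs band strategies, with no a priori bound on the number of bands; see Gerber [7], Azcue and Muler [4] and Avram et al. [3]. An example with two bands is given in [4]. Albrecher and Garcia Flores [1] found one with four bands numerically, and their algorithms assume that the number of bands is finite. These examples concern particular parameter values, whereas in Theorem 1 a single Lévy measure excludes every finite number of bands for all parameters with $S<c/q$. Theorem 3 shows that, in the Cramér–Lundberg model, the finiteness assumption is correct outside a null set of terminal values.

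Theorems 1 and 2 rest on the behaviour of the scale function $W$ at the origin. A ripple of wavelength $t$ in the Lévy density produces a ripple of size about $tW(t)^2$ in $W'$. An optimal barrier tolerates only ripples of size about $tW(t)/W'(t)$. The deciding quantity is therefore $W(t)W'(t)$, which is of order $t^{2\alpha-3}$ for a stable process of index $\alpha\in(1,2)$. Section 2 contains the results on scale functions. Theorem 1 is proved in Section 3, and Theorems 2 and 3 in Section 4.

## 2. Scale functions

The $q$-scale function $W=W^{(q)}$ vanishes on $(-\infty,0)$ and is continuous and strictly increasing on $[0,\infty)$. Let $\mu=dW$, including the atom $W(0)$ at $0$, and let $\Phi$ be the positive root of $\psi=q$. Writing a hat for the Laplace transform, we have
$$
\hat\mu(\theta)=\frac{\theta}{\psi(\theta)-q},\qquad \operatorname{Re}\theta>\Phi .
$$
Put $Z(x)=1+q\int_0^xW(y)\,dy$. We use the following standard facts; see [8] and [11, Section 2].

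- $W$ is log-concave on $(0,\infty)$, and it is $C^1$ there if $\nu$ has no atoms.
- $W(0)=1/c$ for bounded variation, and $W(0)=0$ otherwise. For unbounded variation, $W'(0+)=2/\sigma^2\in(0,\infty]$.
- $e^{-\Phi x}W(x)$ is a multiple of a renewal function, and hence is subadditive on $(0,\infty)$.
- If $\tau$ is the exit time of $X$ from $[a,y]$ and $0\le a<x<y$, then
$$
\mathrm E_x\big(e^{-q\tau}W(X_\tau)\big)=W(x),\quad \mathrm E_x\big(e^{-q\tau}Z(X_\tau)\big)=Z(x),\quad \mathrm E_x\big(e^{-q\tau};X_\tau=y\big)=\frac{W(x-a)}{W(y-a)}. \tag{1}
$$

For the completely monotone density $f$, Theorem 2 and Corollary 1 of [11] state that
$$
W_0(x)=\frac{e^{\Phi x}}{\psi_0'(\Phi)}-\int_{[0,\infty)}e^{-zx}\xi(dz),\qquad (\log W_0')''(x)>0,\qquad x>0, \tag{2}
$$
for a positive measure $\xi$. Since $W_0\ge0$, the mass of $\xi$ is at most $1/\psi_0'(\Phi)$. It follows that
$$
\hat\mu_0(\theta)=W_0(0)+\frac{\Phi}{\psi_0'(\Phi)(\theta-\Phi)}+\int\frac{z\,\xi(dz)}{\theta+z}. \tag{3}
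$$
Using $y\le e^y-1$ and $ye^{-y}\le1-e^{-y}$ in (2), we also get
$$
tW_0'(t)\le e^{\Phi t}W_0(t),\qquad t>0. \tag{4}
$$

**Lemma 1.** *Suppose that $\psi_n\to\psi$ pointwise, that $q_n\to q>0$, and that none of the Lévy measures involved has atoms. Then $W_n\to W$ and $W_n'\to W'$ locally uniformly on $(0,\infty)$.*

**Proof.** The extended continuity theorem for Laplace transforms gives $W_n\to W$ pointwise on $(0,\infty)$. The functions $\log W_n$ and $\log W$ are concave and differentiable. Hence both they and their derivatives converge locally uniformly. ∎

In the setting of Theorem 1 we describe the drift by a parameter $d$. We take $d=c\in(0,\infty)$ in case (a), and $d=\gamma\in\mathbb R$ in case (b).

**Lemma 2.** *Under the hypotheses of Theorem 1, for every compact set $K$ of parameters $(d,q)$,*
$$
\limsup_{t\downarrow0}\ \inf_{(d,q)\in K}\ t^\beta W_0(t)W_0'(t)=\infty .
$$

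**Proof.** Let $d_*$ be the largest $d$ and $q_*$ the smallest $q$ occurring in $K$, and let $W_*$ and $\mu_*$ correspond to $(d_*,q_*)$. Then
$$
\hat\mu_0=\hat\mu_*+\hat\mu_*\hat\mu_0\Big(d_*-d+\frac{q-q_*}{\theta}\Big),
$$
so $\mu_0\ge\mu_*$ as measures. Hence $W_0W_0'\ge W_*W_*'$, and it suffices to consider a single pair $(d,q)$.

In case (a), $\psi_0(\theta)-q=\theta(c-\hat h(\theta))$ with $h=q+\bar\nu_0$. Thus $c\mu_0=\delta_0+h*\mu_0$. As $h$ is decreasing, $cW_0'\ge hW_0$. Since $W_0\ge1/c$, we get $W_0W_0'\ge\bar\nu_0/c^3$, and the claim follows.

In case (b), suppose that $t^\beta W_0(t)W_0'(t)$ were bounded near $0$. Since $W_0(0)=0$, integration would give $W_0(t)=O(t^{(1-\beta)/2})$. Then $1/(\psi_0(\theta)-q)=O(\theta^{-(3-\beta)/2})$, which contradicts (b). ∎

We now compute the response of the scale function to a ripple in the tail of the Lévy measure. Fix a compact set $K$ of parameters $(d,q)$, a compact interval $J\subset(0,\infty)$, a number $\varepsilon>0$, and functions $\varphi_0,\chi\in C_c^\infty(0,\infty)$ with $\chi=1$ on $J$. For $\omega\ge1$, put
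$$
\varphi_\omega=\varphi_0+g,\qquad g(x)=\varepsilon\omega^{-1-\beta}\chi(x)\sin\omega x. \tag{5}
$$

**Proposition 1.** *Let $\psi_0$ have parameters $(d,q)\in K$, and suppose that $\psi_0(\theta)-\theta\hat\varphi_\omega(\theta)$ is a Laplace exponent, with $q$-scale function $W$. Then $W=W_0$ on a fixed neighbourhood of $0$, and for $x\in J$,*
$$
W(x)=W_1(x)+O(\omega^{-2}),\qquad W'(x)=W_1'(x)+A\sin(\omega x+\vartheta)+O(\omega^{-2}).
$$
*Here the first three derivatives of $W_1$ are $O(1)$ on $J$, the numbers $A$ and $\vartheta$ do not depend on $x$, and*
$$
A\ge C^{-1}\omega^{-1-\beta}W_0(4\pi/\omega)^2 .
$$
*All constants are independent of $\omega$, $x$ and $(d,q)$.*

**Proof.** We use a convolution series, as in [5] and [6]. Comparing Laplace transforms gives
$$
\mu=\sum_{j\ge0}\mu_0^{*(j+1)}*\varphi_\omega^{*j}.
$$
The functions $\varphi_\omega$ vanish on a fixed neighbourhood of $0$. So $\mu=\mu_0$ there, and only a bounded number of terms contribute on $[0,\max J]$.

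Let $W_1$ be the distribution function of the same series with $\varphi_0$ in place of $\varphi_\omega$. Its derivatives are uniformly bounded on $J$, by (2) for the term $j=0$ and by the smoothness of $\varphi_0$ for the others.

The functions $g*g$, $g*\varphi_0$ and $\int_0^xg$ are uniformly $O(\omega^{-2})$, the last two by an integration by parts. Therefore, on $J$,
$$
W=W_1+O(\omega^{-2}),\qquad W'=W_1'+\mu_0^{*2}*g+O(\omega^{-2}).
$$
Moreover,
$$
\mu_0^{*2}*g(x)=\varepsilon\omega^{-1-\beta}\operatorname{Im}\big(e^{i\omega x}I(x)\big),\qquad I(x)=\int\chi(x-y)e^{-i\omega y}\mu_0^{*2}(dy).
$$
Fix $\theta_0>1+\max_K\Phi$ and put $\tilde\mu(dy)=e^{-\theta_0y}\mu_0(dy)$. For $x\in J$ we have $\chi(x)=1$, and so
$$
I(x)-\hat\mu_0(\theta_0+i\omega)^2=\int_{(0,\infty)}e^{-i\omega y}\,\frac{e^{\theta_0y}\chi(x-y)-1}{y}\;y\,\tilde\mu^{*2}(dy). \tag{6}
$$
The fraction is smooth at $y=0$ and equals $-1/y$ for $y>x$. Its supremum and total variation are thus bounded uniformly in $x\in J$.

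The measure $y\,\tilde\mu^{*2}(dy)$ has density $2\tilde\mu*\ell$, where $\ell(y)=ye^{-\theta_0y}W_0'(y)$. Each function $y\mapsto zye^{-(z+\theta_0)y}$ has total variation at most $2/e$. By (2), $\ell$ has uniformly bounded variation, and hence so has $\tilde\mu*\ell$. Thus (6) is the Fourier transform of an integrable function of uniformly bounded variation, and it is $O(\omega^{-1})$. This proves the expansion, with
$$
A=\varepsilon\omega^{-1-\beta}|\hat\mu_0(\theta_0+i\omega)|^2 .
$$

At $\theta=\theta_0+i\omega$, each term in (3), including the integrand, lies in the closed fourth quadrant. Its modulus is at least its value at $\theta_0+\omega$. Hence, with $t=4\pi/\omega$,
$$
\sqrt2\,|\hat\mu_0(\theta_0+i\omega)|\ge\hat\mu_0(\theta_0+\omega)\ge e^{-(\theta_0+\omega)t}W_0(t)\ge e^{-4\pi(\theta_0+1)}W_0(t).
$$
This gives the lower bound for $A$. ∎

Above the critical exponent, ripples are smoothed out. The next result is proved in Appendix A.

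**Proposition 2.** *Under the hypotheses of Theorem 2, $W_\eta\in C^3(0,\infty)$ for small $\|\eta\|_\beta$, and $W_\eta\to W_0$ in $C^3$ on compact subsets of $(0,\infty)$ as $\|\eta\|_\beta\to0$. Moreover, if $\|\eta_n\|_\beta\to0$ and $x_n\downarrow0$, then $W'_{\eta_n}(x_n)\to W_0'(0+)$.*

## 3. Proof of Theorem 1

We first derive a condition that the lowest barrier of an optimal strategy must satisfy. We then show that a generic perturbation violates it at every level. Let
$$
\Gamma v(x)=\gamma v'(x)+\tfrac12\sigma^2v''(x)+\int\big(v(x-y)-v(x)+yv'(x)\mathbf 1_{\{y<1\}}\big)\nu(dy).
$$
The verification lemma [11, Lemma 1] states that a strategy is optimal if its value $v$ has the following properties: $v$ is right-continuous at $0$ with $v(0)\ge S$, $v\in C^2(0,\infty)$, and $v'\ge1$ and $(\Gamma-q)v\le0$ on $(0,\infty)$.

For $x>0$,
$$
(\Gamma-q)v_{\rm run}(x)=\gamma+\int\big(y\mathbf 1_{\{y<1\}}-y\wedge x\big)\nu(dy)-q(x+S), \tag{7}
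$$
and this increases to $c-qS$ as $x\downarrow0$. So liquidation is optimal if $S\ge c/q$. If $S<c/q$, then (7) is positive near $0$. By Dynkin's formula, for small $x$ it is strictly better to wait until $X$ leaves $[x/2,2x]$ and liquidate then. Thus
$$
S<c/q\quad\Longrightarrow\quad v_*(x)>v_{\rm run}(x)\ \text{ for all small }x>0. \tag{8}
$$
Unless $X$ is a Cramér–Lundberg process, the barrier strategy at $0$ has value $v_{\rm run}$.

If $W\in C^1(0,\infty)$ and $a>0$, then by [11, Proposition 2],
$$
v_a(x)=V_a(x):=SZ(x)+\zeta(a)W(x)\quad\text{for }x\le a,\qquad\text{where }\zeta=\frac{1-qSW}{W'},
$$
and $v_a$ continues with slope $1$ above $a$. Note that
$$
V_a'(x)-1=W'(x)\big(\zeta(a)-\zeta(x)\big),\qquad x>0. \tag{9}
$$

Write $\Delta_tF(x)=F(x+t)-2F(x)+F(x-t)$. For $0<t<a$ and $\rho\in\mathbb R$, let $F=W'+\rho W$ and define
$$
Q(t;a,\rho)=\frac{W'(t)}{W(t)}\int_{a+t/4}^{a+3t/4}|\Delta_{t/4}F(x)|\,dx-4\Delta_tF(a).
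$$
The value of an optimal barrier strategy must be superharmonic above the barrier (cf. [3], [10]). The next lemma puts this in a form that requires only one derivative of $W$.

**Lemma 3.** *Suppose that $\nu$ has infinite mass and no atoms, and that $S<c/q$. If $v_a=v_*$ on $[0,a+\delta)$ for some $a\ge0$ and $\delta>0$, then $a>0$, and there is a $\rho\in\mathbb R$ such that $Q(t;a,\rho)\le0$ for all $0<t<a\wedge\delta$.*

**Proof.** By (8), $a>0$. Comparing $v_a$ and $v_y$ near $0$ shows that $\zeta(a)\ge\zeta(y)$ for all $y>0$. Since $qSW(0)<1$, it follows that $\zeta(a)>0$. Take $\rho=qS/\zeta(a)$ and $G=F-F(a)$. By (9),
$$
\zeta(a)G=V_a'-1\ge0\quad\text{on }(0,\infty).
$$
The function $D=V_a-v_a$ vanishes on $(-\infty,a]$ and equals $\zeta(a)\int_a^xG$ for $x>a$.

Let $a<x<y<a+\delta$, and let $\tau$ be the exit time from $[a,y]$. Consider paying nothing until $\tau$ and then using the barrier at $a$. This cannot yield more than $v_*(x)=v_a(x)$, so $\mathrm E_x(e^{-q\tau}v_a(X_\tau))\le v_a(x)$. By (1),
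$$
D(x)\le\mathrm E_x\big(e^{-q\tau}D(X_\tau)\big)=D(y)\frac{W(x-a)}{W(y-a)} .
$$
Hence $D(a+t)/W(t)$ is nondecreasing on $(0,\delta)$. Differentiating gives
$$
G(a+t)\ge\frac{W'(t)}{W(t)}\int_a^{a+t}G(x)\,dx .
$$
Since $G\ge0$ and $G(a)=0$, we have $G(a+t)\le\Delta_tF(a)$. Also
$$
|\Delta_{t/4}F(x)|\le G(x+t/4)+2G(x)+G(x-t/4),
$$
so the integral in the definition of $Q$ is at most $4\int_a^{a+t}G$. Combining these inequalities proves the lemma. ∎

**Lemma 4.** *Under the hypotheses of Theorem 1, the functions $\eta\in C_c^\infty(0,\infty)\cap\mathcal U_\beta$ with $\int\eta f=0$ are dense in $\mathcal U_\beta$.*

**Proof.** Each of (a) and (b) implies that $\int_0^1x^\beta f(x)\,dx=\infty$. Let $\chi_1$ be smooth with values in $[0,1]$, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. The functions $\eta_j(x)=x^\beta\chi_1(x)(1-\chi_1(jx))$ are bounded in $\|\cdot\|_\beta$, while $\int\eta_jf\to\infty$. So $\eta\mapsto\int\eta f$ is an unbounded linear functional on $C_c^\infty(0,\infty)$, and its kernel is dense. ∎

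**Proof of Theorem 1.** Let $K_n$ be an increasing sequence of compact sets exhausting the parameters $(d,q)$. Let $\mathcal O_n$ be the set of $\eta\in\mathcal U_\beta$ for which there is a $t\in(0,1/(2n))$ such that, for the Lévy measure $\nu_\eta$,
$$
Q(t;a,\rho)>0\qquad\text{for all }(d,q)\in K_n,\ a\in[1/n,n],\ |\rho|\le n .
$$
By Lemma 3, every $\eta\in\bigcap_n\mathcal O_n$ has the property asserted in the theorem. By Lemma 1, $Q$ is jointly continuous in $(\eta,d,q,a,\rho)$ for fixed $t$, so $\mathcal O_n$ is open by compactness. By Baire's theorem, it remains to show that $\mathcal O_n$ is dense.

Take $\eta_0$ as in Lemma 4. Then $\varphi_0(x)=\int_x^\infty\eta_0f$ belongs to $C_c^\infty(0,\infty)$. Let $J=[1/(2n),n+1]$, define $\varphi_\omega$ by (5), and put
$$
\eta=-\varphi_\omega'/f .
$$
As $f$ is smooth and strictly positive, $\|\eta-\eta_0\|_\beta\le C\varepsilon$ with $C$ independent of $\varepsilon$ and $\omega$. Fix any $\varepsilon$ small enough that $\eta\in\mathcal U_\beta$ for all $\omega\ge1$. We show that $\eta\in\mathcal O_n$ for some $\omega$.

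The Laplace exponent with drift $d$ and Lévy measure $\nu_\eta$ equals $\psi_0(\theta)-\theta\hat\varphi_\omega(\theta)$. Here $\psi_0$ has drift $d$ in case (a), and drift $d+\int_0^1x\eta(x)f(x)\,dx$ in case (b). Since $|\eta|\le1$ and $\eta$ is supported in a fixed compact set, the parameters of $\psi_0$ stay in a compact set $K$ independent of $\omega$. So Proposition 1 applies. With $t=4\pi/\omega$ it gives, uniformly in the parameters,
$$
F(x)=F_1(x)+A\sin(\omega x+\vartheta)+O(t^2),\qquad x\in J,
$$
where $F_1=W_1'+\rho W_1$ has a uniformly bounded second derivative.

The sine has period $t/2$. It is therefore annihilated by $\Delta_t$ and multiplied by $-4$ by $\Delta_{t/4}$. For $t<1/(2n)$ we obtain
$$
\Delta_tF(a)=O(t^2),\qquad\int_{a+t/4}^{a+3t/4}|\Delta_{t/4}F(x)|\,dx=\frac4\pi At+O(t^3).
$$
For small $t$ we have $W'(t)/W(t)=W_0'(t)/W_0(t)$, which is $O(1/t)$ by (4). The lower bound for $A$ now yields
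$$
Q(t;a,\rho)\ge t^2\big(C^{-1}t^\beta W_0(t)W_0'(t)-C\big),
$$
with $C$ independent of $t$ and the parameters. By Lemma 2 there are arbitrarily small $t$ for which the right-hand side is positive throughout $K$. For such a $t$ and $\omega=4\pi/t$, we have $\eta\in\mathcal O_n$. ∎

## 4. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Since $\alpha>1$, the processes have unbounded variation. By [11, Theorem 1 and Equation (10)], a barrier strategy at some level $a_0$ is optimal for $\nu_0$, and $\zeta_0$ is strictly increasing on $(0,a_0)$ and strictly decreasing on $(a_0,\infty)$. (For $S=0$ this shape follows from (2).) By (8), $a_0>0$. Thus $\zeta_0(a_0)>\zeta_0(0+)=1/W_0'(0+)$.

Fix $M>\max\{1,a_0,\gamma/q-S\}$. By Proposition 2 and (2), there is a $\delta\in(0,a_0)$ such that, for all small $\|\eta\|_\beta$, the functions $W=W_\eta$ and $\zeta=\zeta_\eta$ satisfy
$$
\sup_{(0,\delta]}\zeta<\zeta(a_0),\qquad\zeta(M)<\zeta(a_0),\qquad(\log W')''>0\ \text{ on }[\delta,M].
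$$
We have $\zeta'=-qS-\zeta\,(\log W')'$. Where $\zeta\le0$, the log-concavity of $W$ gives
$$
\zeta'\le-qS-\zeta W'/W=-1/W<0 .
$$
At a critical point in $[\delta,M]$ we therefore have $\zeta>0$ and $\zeta''=-\zeta\,(\log W')''<0$. So there is at most one such point. Hence $\zeta$ attains its maximum over $(0,M]$ at some $a\in(\delta,M)$, and $\zeta'\le0$ on $[a,M]$.

We apply the verification lemma to $v_a$. By (9), $v_a\in C^2(0,\infty)$ and $v_a'\ge1$. Also $v_a(0+)=v_a(0)=S$. By (1), $\Gamma-q$ annihilates $W$ and $Z$ on $(0,\infty)$, so $(\Gamma-q)v_a=0$ on $(0,a]$.

For $x\in(a,M]$ we use the comparison argument of [10]. The function $Y=v_a-V_x$ vanishes on $(-\infty,0]$, and
$$
Y'(y)=W'(y)\big(\zeta(y\vee a)-\zeta(x)\big),\qquad y>0 .
$$
Thus $Y$ is nondecreasing on $(-\infty,x]$, $Y'(x)=0$ and $Y''(x)\le0$. It follows that $(\Gamma-q)v_a(x)=(\Gamma-q)Y(x)\le0$.

Finally, $v_a-v_{\rm run}$ is nonnegative, nondecreasing and constant on $[a,\infty)$. For $x>M$, (7) therefore gives
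$$
(\Gamma-q)v_a(x)\le(\Gamma-q)v_{\rm run}(x)\le\gamma-q(x+S)<0 .
$$
So the barrier strategy at $a$ is optimal. ∎

For the rest of this section, $X$ is a Cramér–Lundberg process. The idea is that, as $S$ increases, each interval on which lump sums are paid grows to the right at a definite speed. Put
$$
\lambda=\nu(0,\infty),\qquad k=\lambda+q,\qquad H(x)=\int_0^x\big(q+\bar\nu(y)\big)dy,\qquad s=\frac1{c-qS}>0 .
$$
The right-hand side of (7) equals $1/s-H(x)$. Applying the change of variables and compensation formulae to $e^{-qt}v_{\rm run}(U_t^\pi)$ gives
$$
v_\pi(x)=x+S+\frac1s\,\mathrm E_x\int_0^{\sigma^\pi}e^{-qt}\big(1-sH(U^\pi_t)\big)\,dt. \tag{10}
$$

We first solve the deterministic problem that arises between claims. Let $R$ be right-continuous on $[0,\infty)$, with $R(0)=1$ and $R+sH$ bounded and nondecreasing. Let $\mathbf e$ be an exponential random variable with rate $k/c$, and define
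$$
u(b)=\frac1k\max_{a\ge b}\mathrm E\,R\big((b+\mathbf e)\wedge a\big),\qquad\mathcal TR(x)=\sup_{0\le b\le x}u(b).
$$
The maximum is attained. Indeed, the expectation is upper semicontinuous in $a$, and nothing is gained by taking $a$ beyond a maximiser of $R$ on $[b,\infty)$.

A *path from $x$* is a function $y_t\ge0$ with $y_0\le x$ and $y_t-ct$ nonincreasing. A *flat* of a function is a maximal nondegenerate interval on which it is constant.

**Lemma 5.** *The function $w=\mathcal TR$ is positive, bounded, nondecreasing and locally Lipschitz. With $B=kw-R$, the following hold.*

(i) *$B\ge0$, and $dw(y_t)\le B(y_t)\,dt$ along every path.*

(ii) *$cw'=B$ almost everywhere on any interval where $w$ is strictly increasing, and $B=0$ at the left endpoint of every flat.*

(iii) *$w(x)$ is the maximum of $\int_0^\infty e^{-kt}R(y_t)\,dt$ over paths from $x$.*

(iv) *For every $x$ there are $b\le x$ and $a\ge b$ with $w(x)=w(b)$ and $B(a)=0$.*

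**Proof.** Let $\Psi(a)=\mathrm E\,R(\mathbf e\wedge a)$ and $\Psi^*(b)=\max_{a\ge b}\Psi(a)$. Since $d\Psi=e^{-kz/c}dR\ge-sk\,dz$, the nonincreasing function $\Psi^*$ is Lipschitz. By lack of memory,
$$
ke^{-kb/c}u(b)=\Psi^*(b)-\frac kc\int_0^be^{-kz/c}R(z)\,dz,\qquad\Psi^*(b)-\Psi(b)=e^{-kb/c}\big(ku(b)-R(b)\big).
$$
So $u$ is locally Lipschitz, $ku\ge R$, and almost everywhere
$$
cu'(b)=ku(b)-R(b)+\frac cke^{kb/c}(\Psi^*)'(b)\le ku(b)-R(b).
$$
If $ku(b)>R(b)$, then $\Psi^*$ is constant just to the right of $b$. There $cu'=ku-R$, and $u$ is strictly increasing.

The stated regularity of $w$ follows, with $1/k\le w\le\sup R/k$. So do the inequalities $B\ge0$ and $cw'\le B$ almost everywhere. Along a path,
$$
w(y_{t+\epsilon})-w(y_t)\le\frac1c\int_{y_t}^{y_t+c\epsilon}B(z)\,dz .
$$
Since $B$ is right-continuous and locally bounded, this proves (i).

On an interval where $w$ is strictly increasing, $w=u$. There $0\le cu'\le ku-R$ almost everywhere, and the second inequality is an equality where $ku>R$. At the left endpoint $a$ of a flat, $w(a)=u(a)$ and $u$ does not exceed this value just to the right of $a$. Hence $ku(a)=R(a)$. This proves (ii).

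By (i), $d(e^{-kt}w(y_t))\le-e^{-kt}R(y_t)\,dt$, so no path yields more than $w(x)$. Let $(b,a)$ attain the two maxima defining $w(x)$. The path $(b+ct)\wedge a$ yields exactly $w(x)$, which proves (iii).

For this pair, $\Psi^*=\Psi(a)$ on $[b,a]$. Hence $u$ is nondecreasing on $[b,a]$ and $ku(a)=R(a)$. As $u(b)=w(b)$, we get $w(a)=u(a)$, which proves (iv). ∎

Write $\nu*w(x)=\int_{(0,x]}w(x-y)\nu(dy)$. The map $w\mapsto\mathcal T(1-sH+\nu*w)$ acts on the bounded, continuous, nonnegative, nondecreasing functions on $[0,\infty)$. It is a contraction in the supremum norm, with constant $\lambda/k$. Let $w_s$ be its fixed point, let $R_s=1-sH+\nu*w_s$, and let $u_s$ be the function $u$ associated with $R_s$.

**Lemma 6.** *The function $w_s$ is constant on $[1/(qs),\infty)$. If it has finitely many flats, then a finite band strategy is optimal.*

**Proof.** If $B(a)=0$, then $kw_s(a)\le1-sH(a)+\lambda w_s(a)$. So $qa\le H(a)\le1/s$, and the first claim follows from Lemma 5(iv).

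For any strategy, consider
$$
e^{-qt}w_s(U^\pi_t)\mathbf 1_{\{t<\sigma^\pi\}}+\int_0^{t\wedge\sigma^\pi}e^{-qz}\big(1-sH(U^\pi_z)\big)\,dz .
$$
Between claims, Lemma 5(i) applies. The jumps of $w_s(U^\pi)$ at claims are compensated at rate $\nu*w_s-\lambda w_s$. Since
$$
B+(\nu*w_s-\lambda w_s)-qw_s+1-sH=0,
$$
the process above has expectation at most $w_s(x)$. Letting $t\to\infty$ in it and using (10), we get $v_\pi(x)\le x+S+w_s(x)/s$.

Now suppose that the flats are $[a_1,b_2],\dots,[a_{n-1},b_n],[a_n,\infty)$, and use the band strategy with these levels. Its lump sums do not change $w_s$. By Lemma 5(ii), $dw_s(U_t)=B(U_t)\,dt$ between claims, both while the surplus rises in $[b_i,a_i)$ and while it rests at $a_i$. Ruin occurs only at a claim. So this strategy attains the upper bound. ∎

**Lemma 7.** *Let $s'>s$ and $x<b$. If $w_s$ is constant on $[x,b]$, then $w_{s'}$ is constant on $\big[x,\,b+\frac ck\log\frac{s'}s\big]$.*

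**Proof.** We first show that $w_s-w_{s'}$ is nonnegative and nondecreasing, by a lattice argument in the manner of Topkis [13]. Suppose that $R^1-R^2$ is nonnegative and nondecreasing. Let $y^1$ be a path from $x_1$, and $y^2$ a path from $x_2>x_1$. Then $y^1\vee y^2$ is a path from $x_2$, $y^1\wedge y^2$ is a path from $x_1$, and
$$
R^1(y^1\vee y^2)+R^2(y^1\wedge y^2)\ge R^1(y^1)+R^2(y^2).
$$
By Lemma 5(iii), $\mathcal TR^1-\mathcal TR^2$ is nondecreasing, and it is clearly nonnegative. Iterating the two contractions from $0$ proves the claim.

Let $a$ be the left endpoint of the flat of $w_s$ containing $[x,b]$. By the claim, the nondecreasing function $w_{s'}$ is constant on $[a,b]$. For $z\ge a$, put $\bar R(z)=R_s(z)-R_s(a)$ and $\bar H(z)=H(z)-H(a)$. Since $\nu*w_s$ and $\nu*(w_s-w_{s'})$ are nondecreasing,
$$
\bar R(z)\ge-s\bar H(z),\qquad R_{s'}(z)-R_{s'}(a)\le\bar R(z)-(s'-s)\bar H(z). \tag{11}
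$$
Let $y\ge b$ be such that $p=e^{-k(y-b)/c}\ge s/s'$, and let $a'\ge y$. By Lemma 5(ii), $ku_s(b)\le kw_s(a)=R_s(a)$. Splitting according to whether $b+\mathbf e$ exceeds $y$, we get
$$
0\ge\mathrm E\,\bar R\big((b+\mathbf e)\wedge a'\big)\ge-(1-p)s\bar H(y)+p\,\mathrm E\,\bar R\big((y+\mathbf e)\wedge a'\big).
$$
Thus $\mathrm E\,\bar R((y+\mathbf e)\wedge a')\le(s'-s)\bar H(y)$. By (11), $\mathrm E\,R_{s'}((y+\mathbf e)\wedge a')\le R_{s'}(a)$. Maximising over $a'$ gives $u_{s'}(y)\le R_{s'}(a)/k\le w_{s'}(a)$, which proves the lemma. ∎

**Proof of Theorem 3.** Put $r=\frac ck\log s$ and write $w^r=w_s$. The map $S\mapsto r$ is a diffeomorphism from $(-\infty,c/q)$ onto $\mathbb R$. Fix $r_0<r_1$ and define
$$
T(x)=\inf\{r\in[r_0,r_1]:\ w^r\text{ is constant on }[x,x+\epsilon]\text{ for some }\epsilon>0\},
$$
with $\inf\emptyset=r_1$. By Lemma 7, $T(x+\delta)\le T(x)+\delta$ for $\delta>0$. So $x-T(x)$ is nondecreasing, and $T$ has locally bounded variation.

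By Lemma 6, there is an $M$ such that $[0,M]$ contains all bounded flats of $w^r$ for all $r\in(r_0,r_1)$. Let $[a,b]$ be such a flat. Then $T(b)\le r+b-x$ for $a\le x<b$, so $T(b)\le r$. If $T(b)<r$, Lemma 7 would make $w^r$ constant just to the right of $b$, contradicting maximality. Hence $T(b)=r$. The number of bounded flats of $w^r$ is therefore at most the number $N(r)$ of solutions of $T(x)=r$ in $[0,M]$.

We finish with Banach's indicatrix argument. Divide $[0,M]$ into $n$ equal intervals, and let $N_n(r)$ count those on which $\inf T\le r\le\sup T$. Then $N\le\liminf_n N_n$, and $\int N_n(r)\,dr$ is at most the variation of $T$ on $[0,M]$. By Fatou's lemma, $N(r)<\infty$ for almost every $r$. Since $r_0$ and $r_1$ were arbitrary, Lemma 6 completes the proof. ∎

## Appendix A

We prove Proposition 2. Constants are uniform over all $\eta$ with $\|\eta\|_\beta$ sufficiently small.

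*Step 1: bounds on a vertical line.* Let
$$
P(r)=\sigma^2r^2+\int_0^1(r^2x^2\wedge rx)f(x)\,dx .
$$
Since $\alpha>1$, we can fix $\theta_0>\Phi+1$ such that $\psi_0(r)-q\asymp P(r)\ge C^{-1}r^\alpha$ for $r\ge\theta_0$. Let $\theta=\theta_0+i\omega$ with $\omega\in\mathbb R$. By (3), $|\hat\mu_0(\theta)|\le\sqrt2\,\hat\mu_0(|\theta|)$, so $|\psi_0(\theta)-q|\ge C^{-1}P(|\theta|)$. The formula for $\psi$ gives
$$
|\psi_\eta(\theta)-\psi_0(\theta)|\le C\|\eta\|_\beta P(|\theta|),\qquad|\theta\psi_\eta'(\theta)|\le CP(|\theta|).
$$
Put $\Lambda=(\psi_\eta-q)/\theta$ and $m=1/\Lambda$. For small $\|\eta\|_\beta$ we have $\psi_\eta(\theta_0)>q$, so $m=\hat\mu_\eta$ on the line, and
$$
|m|\le C|\theta|^{1-\alpha},\qquad|\theta\Lambda'm|\le C. \tag{12}
$$

*Step 2: two auxiliary functions.* Let $h=q+\bar\nu_\eta$. Then $-\Lambda''$ and $\Lambda'''$ are the Laplace transforms of $x^2h$ and $x^3h$. For $j=2,3$ and $x>0$, put
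$$
g_j(x)=e^{-\theta_0x}(x^jh(x))'=e^{-\theta_0x}\big(jx^{j-1}h(x)-x^j(1+\eta(x))f(x)\big),
$$
and let $g_j=0$ on $(-\infty,0]$. These functions are bounded in $L^1$, and their Fourier transforms are $\tilde g_2=-\theta\Lambda''$ and $\tilde g_3=\theta\Lambda'''$.

Since $f$ is decreasing and convex, $|f'(x)|\le2f(x/2)/x$. The condition $\int_0^1x^{2-\beta}f<\infty$ gives $f(x)=o(x^{\beta-3})$ and $h(x)=o(x^{\beta-2})$ as $x\downarrow0$. Hence $x^3f$ and $x^2h$ are $o(x^\beta)$, with derivatives $O(x^{\beta-1})$. It follows that $\|g_3\|_\beta\le C$, the norm being taken over $\mathbb R$.

The same condition shows that, if $\phi$ is either $e^{-\theta_0x}xh$ or $e^{-\theta_0x}x^2f$, then
$$
\int_0^\delta|\phi|\le C\delta^\beta,\qquad\int_\delta^\infty|\phi'|\le C\delta^{\beta-1},\qquad0<\delta<1 .
$$
Together with the Hölder bound on $\eta$, this gives $\int|g_2(x+\delta)-g_2(x)|\,dx\le C\delta^\beta$. Therefore $|\tilde g_2(\omega)|\le C|\theta|^{-\beta}$.

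*Step 3: convergence in $C^3$.* We differentiate $m=1/\Lambda$ three times; one such differentiation is used for a related purpose in [5, Lemma 3.10]. The distribution $e^{-\theta_0x}(x^3W_\eta'(x))''$ has Fourier transform
$$
-\theta^2m'''=\theta m^2\,\tilde g_3+6m^2(\theta\Lambda'm)\,\tilde g_2+6\theta^{-1}m\,(\theta\Lambda'm)^3. \tag{13}
$$
Each term converges pointwise in $\omega$ as $\|\eta\|_\beta\to0$.

By (12), the last two terms are bounded by $C|\theta|^{2-2\alpha-\beta}$ and $C|\theta|^{-\alpha}$. Both bounds are integrable, since $2\alpha+\beta>3$. So the inverse transforms of these terms are continuous and converge uniformly.

For the first term we use a Littlewood–Paley decomposition. Let $1=\sum_{j\ge0}p_j(\omega)$ be a smooth dyadic partition of unity, and let $\kappa_j$ be the inverse transform of $p_j\theta m^2$. By (12),
$$
|\theta m^2|\le C|\theta|^{3-2\alpha},\qquad|(\theta m^2)'|=|m^2(1-2\theta\Lambda'm)|\le C|\theta|^{2-2\alpha}.
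$$
The Cauchy–Schwarz inequality and Plancherel's theorem then give
$$
\|\kappa_j\|_1\le C\big(2^{-j/2}\|\kappa_j\|_2+2^{j/2}\|x\kappa_j\|_2\big)\le C2^{j(3-2\alpha)} .
$$
For $j\ge1$, the convolution $\kappa_j*g_3$ is unchanged if $g_3$ is first convolved with $2^j\phi_1(2^j\cdot)$. Here $\phi_1$ is a fixed Schwartz function of integral zero, chosen so that the transform of $2^j\phi_1(2^j\cdot)$ equals $1$ on the support of $p_j$. By Step 2, this preliminary convolution is uniformly $O(2^{-j\beta})$. Hence
$$
\sup|\kappa_j*g_3|\le C2^{j(3-2\alpha-\beta)},
$$
which is summable in $j$. For fixed $j$, $\kappa_j*g_3$ is continuous and converges uniformly as $\|\eta\|_\beta\to0$, by dominated convergence on the Fourier side. So the inverse transform of the first term in (13) is also continuous and converges uniformly.

Thus $(x^3W_\eta')''$ is continuous and converges locally uniformly to $(x^3W_0')''$. With Lemma 1, this proves the $C^3$ statement.

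*Step 4: the origin.* Write $W_n=W_{\eta_n}$. If $\sigma>0$, the log-concave functions $y\mapsto W_n(x_ny)/x_n$ have Laplace transforms
$$
\frac1{x_n^2(\psi_{\eta_n}(\theta/x_n)-q)}\longrightarrow\frac2{\sigma^2\theta^2}.
$$
As in Lemma 1, their derivatives at $y=1$ converge to $2/\sigma^2$, as required.

If $\sigma=0$, choose $y_n>x_n$ with $W_n(y_n)=2W_n(x_n)$. By Lemma 1 and monotonicity, $W_n(x_n)\to0$ and $y_n\to0$. Log-concavity, followed by subadditivity, gives for every $z>0$
$$
W_n'(x_n)\ge\frac{\log2}2\,\frac{W_n(y_n)}{y_n}\ge\frac{\log2}2\,\frac{e^{-\theta_0z}W_n(z)}{z+y_n}.
$$
Let $n\to\infty$ and then $z\downarrow0$. Since $W_0'(0+)=\infty$, we conclude that $W_n'(x_n)\to\infty$. ∎
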